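# Takeoff and Landing Risk in Helicopter Pickup with Split Demands: An Asymptotically Tight Bound and an Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

Passengers are to be collected from $n$ offshore installations by $m$ helicopter flights of capacity $Q$, where $m\ge2$ is the least number of flights that can carry them all. A demand may be of any size and may be split between flights. The objective is the total exposure of passengers to takeoffs and landings. Qian, Strusevich, Gribkovskaia and Halskau find a schedule whose risk is at most $2-1/m$ times the optimum $L$ of the uncapacitated problem. We reduce this factor to $\min\{3/2-1/(2m),\ 15/11+9/m\}$. The constant $15/11$ is best possible: for every $m$ there is an instance, with one demand larger than $Q$, in which every feasible schedule has risk at least $(15/11-4/(11m))L$. We also prove that the problem is strongly NP-hard, and that its optimum can be approximated within $1+\varepsilon$, with no extra flight or seat, in time $f(\varepsilon)\,\mathrm{poly}(n,m,\log Q)$.

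*Keywords:* helicopter transportation, split demands, machine scheduling, bin-packing, worst-case analysis, approximation scheme.

## 1 Introduction

A helicopter that collects offshore workers usually calls at several installations. Each call exposes everyone already on board to another landing and takeoff. The risk therefore depends both on how the passengers are divided between flights and on the order of the visits.

Risk objectives for helicopter routing are studied in [1] and [2]. Qian et al. [3] consider pickup by several flights and relate it to parallel machine scheduling. Gribkovskaia et al. [4] treat pickup and delivery with demands that cannot be split.

Our subject is the *split scenario* of [3]. The number of flights $m$ is as small as possible, and a demand, which may exceed the capacity, can be shared between flights. Let $L$ be the least risk attainable by $m$ flights of unlimited capacity. By Theorem 2 of [3], Algorithm Split2 of that paper finds a feasible schedule of risk at most $(2-1/m)L$. That bound is tight for Split2, and we know of no later improvement for this problem.

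Two questions remain. How far can the optimal risk $R^*$ be from $L$, and how closely can $R^*$ itself be approached? We obtain the following answers.

- A simple algorithm with the same time bound as Split2 has ratio $\frac32-\frac1{2m}$ with respect to $L$. This halves the guaranteed excess over $L$ for every $m$ (Theorem 1).
- A second algorithm has ratio $\frac{15}{11}+\frac9m$, while $R^*/L$ can be at least $\frac{15}{11}-\frac4{11m}$. Thus the worst-case value of $R^*/L$ tends to $15/11$ as $m$ grows (Theorem 2).
- Finding $R^*$ is strongly NP-hard (Theorem 3), but there is an efficient polynomial-time approximation scheme that respects both the capacity and the number of flights (Theorem 4).

A schedule lists $m$ flights, so, as in [3], running times may depend polynomially on $m$.

Section 2 states the problem and relates it to earlier work. Section 3 contains the bounds with respect to $L$, and Section 4 the hardness result and the approximation scheme. Section 5 lists the questions that we leave open.

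## 2 Problem Formulation and Links with Scheduling and Packing

We study the split version of the Safe Helicopter Pickup problem of [3].

**Problem SHP (split scenario).** The input consists of installations $N=\{1,\dots,n\}$, integer demands $p_j$ with sum $p(N)$, and an integer capacity $Q$ such that $m=\lceil p(N)/Q\rceil\ge2$. Find a schedule $S$ of $m$ flights that collects all passengers, carries at most $Q$ on each flight, and has minimum total risk $R(S)$.

Call the passengers collected at one visit a *piece*, and the sum of the pieces of a flight its *load*. Positions are counted from the end of the route. A flight $(x_1,x_2,\dots)$, in which $x_1$ is collected last, has risk $\sum_k kx_k$, and $R(S)$ is the sum over all flights. For a multiset $X$ of pieces the best order is non-increasing, and gives

$$R(X)=\sum_k x_k+\sum_{k<l}\min\{x_k,x_l\}. \tag{1}$$

Flights are always put in this order in the end, so any other order yields an upper bound. By (1), neither shrinking a piece nor merging two pieces increases the risk. We may therefore allow a flight to hold several pieces from one installation. We also allow *fractional* schedules, in which the pieces need not be integers.

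Number the installations so that $p_1\ge p_2\ge\cdots$, and define

$$L=\sum_j\lceil j/m\rceil p_j=\sum_{k\ge0}\ \sum_{j>km}p_j. \tag{2}$$

Positions $1,\dots,k$ of the $m$ flights reach at most $km$ installations. Hence at least $\sum_{j>km}p_j$ passengers occupy positions beyond $k$. Summing over $k$ shows that every schedule, fractional or not, has risk at least $L$. If capacity is ignored, $L$ is attained by the Shortest Processing Time (SPT) rule [5]. In the notation of [3], $L=R(S_{SPT}(m))$.

In scheduling with job splitting [6], only the last part of a job contributes to the objective, whereas here every piece does. A closer relative is the packing of splittable items with a limit on the number of parts per bin, introduced by Chung et al. [7]. Epstein et al. [8] and Jaykrishnan and Levin [9] give approximation schemes for it. Those schemes approximate the number of bins or the bin size, both of which are fixed in our problem.

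Append zero demands until the number of installations is a multiple of $m$ and at least $2m$. Installation $j$ has *level* $\lceil j/m\rceil$. For $1\le i\le m$, *column* $i$ consists of $p_i,p_{m+i},p_{2m+i},\dots$, and its demands of level 3 and higher form its *tail*. Taken as flights, the columns form a schedule of risk $L$. Write

$$a_i=p_i,\qquad b_i=p_{m+i},\qquad c_i=\sum_{k\ge3}p_{(k-1)m+i},\qquad w_i=\sum_{k\ge3}k\,p_{(k-1)m+i},$$

and put $t_i=b_i+c_i$ and $\ell_i=a_i+t_i$. All these quantities are non-increasing in $i$. Since $p_{km+1}\le p_{km}$, we have $c_1\le t_m$. Consequently

$$t_1-t_m\le b_1\le a_m,\qquad t_1\le\ell_m,\qquad \ell_1-\ell_m\le a_1. \tag{3}$$

The *charge* of a piece is its size times the level of its installation. The charge of a set of flights is the total charge of their pieces.

**Lemma 1** *Suppose that $r<m$ flights of total charge $\lambda$ completely serve at least $r$ installations of every level. Let $L'$ be the value (2) for the remaining demands and $m-r$ flights. Then $L'\le L-\lambda$.*

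**Proof:** At most $m-r$ installations remain in each level. Put those of level $k$ in position $k$ of distinct flights. This uncapacitated schedule has risk at most $L-\lambda$ and at least $L'$. ∎

**Lemma 2** *Let all demands and the capacity be multiples of $\gamma>0$. A feasible fractional schedule can be converted in polynomial time into a feasible schedule of no greater risk whose pieces are multiples of $\gamma$.*

**Proof:** Fix the routes and regard the piece sizes as variables. The risk is linear in them, and the demand and capacity constraints define a transportation problem. In units of $\gamma$ its data are integers, so a minimum cost flow algorithm finds an integer optimum. ∎

## 3 Split Scenario: Worst-Case Bounds

Our first algorithm tops up the lightest column from the largest demand, closes that flight, and forms the columns anew. Filling a deficit from a single donor is the idea behind Walker's alias method [10].

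**Algorithm Fill**

**Step 1.** If $m=1$, serve all remaining demands by one flight and stop.

**Step 2.** Let $P$ be the remaining total demand. Put $h=\lfloor P/m\rfloor$ and $g=h-\ell_m$. Form a flight from column $m$ and a piece $g$ of $a_1$.

**Step 3.** Decrease $m$ by one, restore the order of the remaining demands, and go to Step 1.

**Theorem 1** *In $O(n\log n+nm)$ time, Algorithm Fill finds a feasible schedule $S$ with*

$$R(S)\le\Big(\frac32-\frac1{2m}\Big)L\qquad\text{and}\qquad R(S)\le L+p(N).$$

*For $m=2$ no algorithm has a smaller ratio with respect to $L$.*

**Proof:** Since $\ell_m\le P/m\le\ell_1$ and $\ell_m$ is an integer, (3) gives $0\le g\le a_1$. Since $P-h\le(m-1)\lceil P/m\rceil$, the value $\lceil P/m\rceil$ never increases, so all loads are at most $Q$. Only one surviving demand changes in an iteration, which therefore takes $O(n)$ time.

We prove the bounds by induction on $m$, for arbitrary non-negative integer demands. For $m=1$ the risk is $L$. For $m\ge2$, the first flight has charge

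$$\lambda=h+\sum_{k\ge1}(k-1)p_{km},$$

and $h+t_m\le\lambda\le L/m$. By (1), its risk is

$$\lambda+\sum_{k\ge1}\min\{g,p_{km}\}\le\lambda+\frac{g+a_m}2+t_m=\lambda+\frac{h+t_m}2\le\frac32\lambda.$$

Lemma 1 and the induction hypothesis give

$$R(S)\le\frac32\lambda+\Big(\frac32-\frac1{2(m-1)}\Big)(L-\lambda)=\frac32L-\frac{L-\lambda}{2(m-1)}\le\Big(\frac32-\frac1{2m}\Big)L.$$

The risk of the first flight is also at most $\lambda+\ell_m\le\lambda+h$, which yields the second bound in the same way.

For tightness, take $Q=2$ and demands 3 and 1. Then $L=4$, while the only feasible schedule has flights $(2)$ and $(1,1)$ and risk 5. ∎

To do better we must sometimes gather several small demands on one flight, so that other flights make fewer stops. From here until Theorem 2, scale the demands so that $p(N)=m$. Every flight will have load exactly 1, which does not exceed the scaled capacity. Put $s_i=1-c_i$.

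Call a set of flights *cheap* if each has load 1, the hypothesis of Lemma 1 holds, and their total risk is at most $15/11$ times their charge. The algorithm removes cheap sets for as long as it can.

Column $j$ is *heavy* if $a_j+t_m>1$, and *light* otherwise. The *type* of a light column with data $(a,b,s)$ is given by the first condition in Table 1 that it satisfies.

*Table 1: Types and patterns*

| Type | Condition | Pattern | $r$ | Flights | $x$ | $y$ |
|---|---|---|---|---|---|---|
| 1 | $3a+2b\ge2s$ | 1 | 3 | $(a,x,b),(a,x,b),(G,y,b)$ | $s-a-b$ | $a-2x$ |
| 2 | $2a\ge s$ | 2′ | 2 | $(a,x,b),(G,y,b)$ | $s-a-b$ | $a-x$ |
| | | 2″ | 3 | $(a,x,b),(a,y,b,G),(G,b)$ | $s-a-b$ | $a-x$ |
| 3 | $2a+b\ge s$ | 3 | 2 | $(a,a,x),(G,b,y)$ | $s-2a$ | $b-x$ |
| 4 | $5a+2b\ge2s$ | 4′ | 5 | $(a,a,b,x),(a,a,b,x),(G,b,y),(G,b),(G,b)$ | $s-2a-b$ | $a-2x$ |
| | | 4″ | 5 | $(a,a,x,b),(a,a,x,b),(G,y,b),(G,b),(G,b)$ | $s-2a-b$ | $a-2x$ |
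| 5 | $3a\ge s$ | 5′ | 3 | $(a,a,x),(G,b,y),(G,b,b)$ | $s-2a$ | $a-x$ |
| | | 5″ | 3 | $(a,a,x),(G,y,b),(G,b,b)$ | $s-2a$ | $a-x$ |
| 6 | $3a+b\ge s$ | 6 | 3 | $(a,a,a,x),(G,b,y),(G,b)$ | $s-3a$ | $b-x$ |
| 7 | always | 7 | 4 | $(a,a,a,b,x),(G,a,y),(G,b),(G,b)$ | $s-3a-b$ | $b-x$ |

A *pattern* serves $r$ light columns of one type by $r$ flights. It is read as follows.

- Each flight receives one of the $r$ tails, in the positions after those listed.
- Each listed $a$ or $b$ is a different whole demand of level 1 or 2 from these columns.
- The one remaining demand of these two levels is cut into one or two pieces $x$ and a remainder $y$. Each $x$ brings its own flight to load 1, and $2x$ denotes the sum of the two pieces.
- Each $G$ brings its flight to load 1 and is cut from the level 1 demand of a heavy column.

The *quota* of a type is its largest value of $r$. The seven quotas are $3,3,2,5,3,3,4$.

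**Algorithm Pattern**

Execute the first applicable step below. After Step 2, 3 or 4, decrease $m$ by the number of flights formed, recompute the columns, and repeat.

**Step 1.** If $m=1$, form the last flight and stop.

**Step 2.** If $g=s_i-a_j-b_i$ lies in $[0,b_1]$ for some $j$ and some $i\ge2$, form a flight from $a_j$, $b_i$, a piece $g$ of $b_1$, and tail $i$.

**Step 3.** If $11a_m+7b_m\le4s_m$, form a flight from column $m$ and a piece $1-\ell_m$ of $a_1$.

**Step 4.** If the number of light columns of some type reaches its quota, take that many of them. Try all ways of applying the patterns of this type to them, and form a cheap set of flights.

**Step 5.** Remove the surplus $\ell_j-1$ from $a_j$ in every heavy column $j$. Lay these surpluses end to end and cut them into consecutive parts that fill the gaps $1-\ell_i$ of the light columns, as in McNaughton's rule [11]. Output the resulting $m$ flights and stop.

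**Example 1.** Take four columns with $a=b=2/9$ and empty tails, and measure in units of $1/9$. Topping up each column gives four flights $(5,2,2)$, of total risk 60. Pattern 7 gives $(2,2,2,2,1)$, $(6,2,1)$, $(7,2)$ and $(7,2)$, also of total risk 60. The charge is 44, so the two constructions meet at the ratio $15/11$.

If tail $i$ follows $2+e$ other pieces, it contributes $w_i+ec_i$ to the risk. Since $w_i\ge3c_i$,

$$w_i+c_i\le\tfrac43w_i\le\tfrac{15}{11}w_i. \tag{4}$$

**Lemma 3** *The flights formed in Steps 2 and 3 are cheap. If none of Steps 1–3 applies, then the heavy columns are $1,\dots,u$ for some $1\le u<m$, and every light column $i$ satisfies*

$$a_i+t_1<1,\qquad a_i+2b_i<s_i,\qquad 11a_i+7b_i>4s_i. \tag{5}$$

**Proof:** In Step 2 the risk is at most $a_j+2b_i+3g+w_i+c_i$, and the charge is $a_j+2b_i+2g+w_i$. From $g\le b_1\le a_j$ we get $a_j+3g\le\frac43(a_j+2g)$. By (4), the flight is cheap.

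In Step 3 the required piece exists by (3), because $\ell_m\le1\le\ell_1$. With this piece in position 1, the risk is $s_m+a_m+2b_m+w_m+c_m$, and the charge is $s_m+b_m+w_m$. The condition of the step is equivalent to $s_m+a_m+2b_m\le\frac{15}{11}(s_m+b_m)$, and (4) applies again.

Now suppose that Steps 1–3 do not apply, and let column $i$ be light. Then $1-a_i-t_m\ge0$, so this number exceeds $b_1$, or Step 2 would apply. By (3), $a_i+t_1<1$.

Thus light columns have load below 1, while heavy columns have load above 1. As the average load is 1, both kinds occur, and the heavy ones come first. In particular $i\ge2$, so the failure of Step 2 gives $s_i-a_i-b_i>b_1\ge b_i$. Finally, the failure of Step 3 gives

$$11a_i+7b_i+4c_i\ge11a_m+7b_m+4c_m>4.$$

This is the last inequality in (5). ∎

**Lemma 4** *Whenever Step 4 is executed, a cheap set of flights is found.*

**Proof:** We show that every assignment of the chosen columns to a pattern of their type can be carried out, and then that one such assignment is cheap.

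*All pieces are non-negative.* Consider a piece $x$, a piece $y$, or the piece $G$ in the second flight of pattern 2″. Its size is an affine expression in which all demands and all tail sizes $c=1-s$ enter with the same sign. The columns are ordered coordinatewise. Hence this size lies between the values obtained by taking all data from the first, or all from the last, of the chosen columns. It suffices to check the sign for a single column.

For types 1 and 2, $x\ge0$ by (5). For types 3, 4, 5, 6 and 7, $x\ge0$ because conditions 2, 3, 2, 5 and 6 fail, respectively. For types $1,\dots,7$ the value of $y$ is

$$3a+2b-2s,\quad 2a+b-s,\quad 2a+b-s,\quad 5a+2b-2s,\quad 3a-s,\quad 3a+b-s,\quad 3a+2b-s.$$

The first six are non-negative by the condition of the type. The last is positive since $12a+8b\ge11a+7b>4s$. The exceptional piece $G$ equals $2s-3a-2b$, which is positive because condition 1 fails.

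Every other $G$ shares its flight with a tail and at most two pieces from light columns, at most one of them of level 1. Their total is at most $a_{u+1}+t_1<1$, so $G>0$.

*The pieces $G$ can be supplied.* There are at most three of them. Each shares its flight with a tail and a whole demand of level 1 or 2, so $G\le1-t_m$. Hence any one of $a_1,\dots,a_u$ can supply any one $G$.

The sum of the pieces $G$ is the total gap of the $r$ columns. It is therefore at most $\sum_{j\le u}e_j$, where $e_j=\ell_j-1$. By (3), $t_j\le\ell_m\le1$, so $e_j\le a_j$.

We are thus done if $u=1$, or if $u$ is at least the number of pieces. In the remaining case $u=2$ and there are three pieces $G_1\le G_2\le G_3$. Take $G_3$ from $a_2$. By (5) and (3), $1-t_1>a_m\ge t_1-t_m$, so $2(1-t_1)\ge1-t_m\ge G_1$. Since $e_1\ge e_2$,

$$a_1=(1-t_1)+e_1\ge\tfrac12G_1+\tfrac12(G_1+G_2+G_3)\ge G_1+G_2.$$

*Some assignment is cheap.* In a pattern, number the level 1 demands, the level 2 demands and the tails from 1 to $r$. For each cyclic shift of the list of chosen columns, let the $j$-th column provide the $j$-th object of each kind. The charge, and the risk in the listed order, are linear in the data. Their averages over the shifts are therefore obtained by substituting the means $a,b,c,s,w$ of the chosen columns.

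Let $E$ be the sum of $z_2+2z_3+3z_4+\cdots$ over the listed flights $(z_1,z_2,\dots)$. Every pattern lists exactly $3r$ pieces, so the average risk is $rs+E+r(w+c)$. The average charge is $r(s+b+w)$. By (4), some shift is cheap provided that

$$\Delta:=r(4s+15b)-11E\ge0.$$

Table 2 gives these values.

*Table 2: Values of $E$ and $\Delta$*

| Pattern | $E$ | $\Delta$ |
|---|---|---|
| 1 | $a+6b$ | $12s-11a-21b$ |
| 2′ | $a+4b$ | $8s-11a-14b$ |
| 2″ | $6s-8a-b$ | $88a+56b-54s$ |
| 3 | $a+3b$ | $8s-11a-3b$ |
| 4′ | $2s+5b$ | $20b-2s$ |
| 4″ | $2s-a+8b$ | $11a-13b-2s$ |
| 5′ | $3a+4b$ | $12s-33a+b$ |
| 5″ | $s+5b$ | $s-10b$ |
| 6 | $s+4b$ | $s+b$ |
| 7 | $2s-2a+5b$ | $22a+5b-6s$ |

The means satisfy $0\le b\le a$ and (5). They also satisfy the condition of their type and violate all earlier conditions. For the seven types in turn we obtain

$$\begin{aligned}
\Delta_1&\ge11(s-a-2b)\ge0,\\
4\Delta_{2'}+\Delta_{2''}&=22(2a-s)\ge0,\\
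\Delta_3&\ge7(s-2a)\ge0,\\
6\Delta_{4'}+5\Delta_{4''}&=11(5a+5b-2s)\ge0,\\
5\Delta_{5'}+6\Delta_{5''}&=33(2s-5a-2b)+11b\ge0,\\
\Delta_6&=s+b\ge0,\\
2\Delta_7&=3(11a+7b-4s)+11(a-b)\ge0.
\end{aligned}$$

In each case some pattern of the type has $\Delta\ge0$. ∎

We can now prove the main result.

**Theorem 2** *For every instance of Problem SHP under the split scenario, Algorithm Pattern followed by the rounding of Lemma 2 finds a feasible schedule $S$ with*

$$R(S)\le\frac{15}{11}L+\frac{9\,p(N)}m\le\Big(\frac{15}{11}+\frac9m\Big)L, \tag{6}$$

*in time polynomial in $n$, $m$ and $\log Q$. For every $m\ge2$ there is an instance, with one demand larger than $Q$, in which*

$$R^*\ge\Big(\frac{15}{11}-\frac4{11m}\Big)L. \tag{7}$$

**Proof:** We show that the scaled risk is at most $\frac{15}{11}L+9$. By Lemmas 1, 3 and 4, the flights formed in Steps 2–4 have risk at most $15/11$ times the decrease in $L$ that they cause. It is therefore enough to prove the bound for the instance on which the algorithm stops. In Step 1 the risk equals $L$.

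In Step 5 no quota is reached, so there are at most $2+2+1+4+2+2+3=16$ light columns. The step can be carried out because $\ell_j-1\le a_j$. Put $\lambda_i=s_i+b_i+w_i$. These numbers are non-increasing in $i$. Since $\sum_i(a_i+b_i)=\sum_is_i$, their sum is $L$. The flight obtained from a heavy column $j$ has risk at most $\lambda_j$.

Suppose that a light column $i$ receives $q_i\ge1$ pieces, of total size $g_i=s_i-a_i-b_i$. We omit the index and apply (1). Pairs of new pieces contribute at most $\frac{q-1}2g$. Pairs formed by a new piece with $a$, with $b$ and with the tail contribute in total at most $g$, $\min\{qb,g\}$ and $qc$, respectively. Hence the risk of this flight exceeds $\lambda$ by at most

$$\frac{q+1}2g+\min\{qb,g\}+qc\le\frac q2g+\frac6{11}qb+\frac{21}{22}g+qc,$$

where we used $\min\{qb,g\}\le\frac6{11}qb+\frac5{11}g$. By (5), $11g\le7s-4b$. Since $c\le w/3$, $q\ge1$ and $s\le1$, the right-hand side is at most

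$$\frac{4q}{11}(s+b)+qc+\Big(\frac{147}{242}-\frac q{22}\Big)s\le\frac{4q}{11}\lambda+\frac{68}{121}.$$

Cutting $u$ consecutive surpluses to fit $m-u$ gaps produces at most $m-1$ pieces, so $\sum_{i>u}(q_i-1)\le u-1$. As $\lambda_i\le\lambda_j$ for $j\le u<i$, it follows that $\sum_{i>u}q_i\lambda_i\le L$. The total risk is therefore at most

$$L+\frac4{11}L+16\cdot\frac{68}{121}<\frac{15}{11}L+9.$$

Return to the original units and apply Lemma 2 with $\gamma=1$. Since $L\ge p(N)$, this proves (6). There are at most $m$ iterations, each of which tries a bounded number of pattern assignments. In the original units all pieces are multiples of $1/m$. The running time is thus polynomial.

To prove (7), take $Q=9$, one demand equal to $5m+2$, and $2m-1$ demands equal to 2. Then $p(N)=9m$, so all flights are full, and $L=11m$.

We claim that a flight with $v$ passengers from the small installations has risk at least $7+2v$. If $v\le7$, at most $9-v$ passengers occupy position 1, and at most $11-v$ occupy positions 1 and 2. The risk is then at least $9+v+(v-2)$. If $v\ge8$, no piece exceeds 2, so the risk is at least $9+7+5+3+1=25\ge7+2v$. Summing over the flights gives

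$$R^*\ge7m+2(4m-2)=15m-4,$$

which is (7). ∎

## 4 Split Scenario: Complexity and an Approximation Scheme

By (7), a constant below $15/11$ can be obtained only by comparing with something stronger than $L$. We now compare with $R^*$, and first show that it is hard to compute.

**Theorem 3** *Under the split scenario it is strongly NP-hard to decide whether $R^*=L$, even if no demand exceeds $Q$.*

**Proof:** In Numerical 3-Dimensional Matching we are given integers $0<x_i,y_i,z_i<D$, $1\le i\le m$, with total $mD$. The question is whether they can be partitioned into triples of sum $D$ with one number of each kind. This problem is strongly NP-complete [12]. Take demands $2D+x_i$, $D+y_i$ and $z_i$, and put $Q=4D$. The three kinds form the three levels, so a matching gives a feasible schedule of risk $L$.

Conversely, let a feasible schedule have risk $L$. By the argument after (2), for $k=1,2,3$ positions $1,\dots,k$ hold exactly $\sum_{j\le km}p_j$ passengers. Demands decrease strictly from each level to the next, so these $km$ visits must collect the first $k$ levels in full, with one visit per installation. Each flight therefore takes one whole demand of each kind. All loads equal $4D$, and we obtain a matching. ∎

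Since risks are integers, a fully polynomial-time approximation scheme does not exist unless P = NP.

For the rest of this section scale the data so that $Q=1$. Then

$$m/2\le m-1<p(N)\le m. \tag{8}$$

For multisets of pieces define

$$\langle X,Y\rangle=\sum_{x\in X}\sum_{y\in Y}\min\{x,y\}=\int_0^\infty n_X(t)\,n_Y(t)\,dt,$$

where $n_X(t)$ counts the pieces of $X$ larger than $t$. By (1), $R(X\cup Y)=R(X)+R(Y)+\langle X,Y\rangle$ and $\langle X,X\rangle\le2R(X)$. Let $S\cup S'$ be the flight-by-flight union of two schedules. The Cauchy–Schwarz inequality gives

$$R(S)+R(S')\le R(S\cup S')\le\big(\sqrt{R(S)}+\sqrt{R(S')}\big)^2. \tag{9}$$

If no piece of $X$ exceeds $\delta$, then $xx'\le\delta\min\{x,x'\}$ for all $x,x'\in X$, and so

$$\Big(\sum_{x\in X}x\Big)^2\le2\delta R(X). \tag{10}$$

Rounding will create small overloads, and there may be no spare capacity. Moving many tiny overflows to one nearly empty flight would be too expensive. Instead we remove a somewhat larger amount from many flights, and give the largest removed pieces to the largest gaps.

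**Lemma 5** *Assume (8) and let $0<\kappa\le1/16$. A fractional schedule $S$ with loads at most $1+\kappa^2$ can be converted in polynomial time into a feasible fractional schedule of risk at most $(1+12\sqrt\kappa)^2R(S)$.*

**Proof:** Let $o_i\in[0,\kappa^2]$ be the overload of flight $i$. Since $p(N)\le m$, we can choose numbers $d_i\ge0$, each at most the free capacity of flight $i$, with $\sum d_i=\sum o_i$. Let $F$ be the set of flights of load at least $1/4$. Then $|F|\ge m/4$, since otherwise $p(N)<\frac m4(1+\kappa^2)+\frac{3m}{16}<\frac m2$.

From each flight $i\in F$ remove the amount $\kappa+o_i\le1/8$, taking its pieces in non-increasing order and cutting the last one if necessary. If the $k$-th piece is reached, at least $1/8$ of a unit lies in positions $k$ and beyond, so the flight has risk at least $k/8$. The number $\nu$ of removed pieces is thus at most $8R(S)$.

We return an amount $g_i$ to flight $i$, where $g_i=\kappa+d_i$ for $i\in F$ and $g_i=d_i$ otherwise. The resulting loads are at most 1. The sum $\Gamma=\sum g_i$ equals the amount removed. Since $d_i\le1$,

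$$\kappa m/4\le\Gamma\le2\kappa m,\qquad \sum g_i^2\le2\kappa^2m+2\sum d_i\le4\kappa^2m.$$

Lay the removed pieces along $[0,\Gamma]$ in non-increasing order. Divide the same interval into parts $I_i$ of lengths $g_i$, also in non-increasing order, and give the contents of $I_i$ to flight $i$. Let $S'$ be the schedule formed by these contents alone.

Let $x(t)$ and $g(t)$ be the lengths of the piece and of the part that cover the point $t$. Part $I_i$ meets at most $2+\int_{I_i}dt/x(t)$ pieces, and its risk is at most $g_i$ times this number. The function $g$ is non-increasing and $1/x$ is non-decreasing. Chebyshev's integral inequality therefore gives

$$R(S')\le2\Gamma+\int_0^\Gamma\frac{g(t)}{x(t)}\,dt\le2\Gamma+\frac\nu\Gamma\sum g_i^2\le4\kappa m+128\kappa R(S)\le144\kappa R(S).$$

The last step uses $R(S)\ge p(N)\ge m/2$. Apply (9) to $S'$ and what remains of $S$. ∎

Our treatment of large demands follows Epstein et al. [8] and Jaykrishnan and Levin [9]. Very large demands are cut, pieces are restricted to a grid, and an integer program counts cutting patterns and configurations. The threshold is chosen by the shifting technique of Hochbaum and Maass [13].

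Choose $\kappa$ so that $1/\kappa\ge16$ is an integer, and put $\theta=\kappa^2/6$. For $A\subseteq N$, let $L(A)$ be the value (2) for the demands in $A$ and $m$ flights.

**Algorithm Scheme**

**Step 1.** If $L\ge m/\theta$, run Algorithm Fill on the original instance and stop.

**Step 2.** Choose $\delta\in\{\theta^3,\theta^6,\dots,\theta^{3/\theta}\}$ to minimize $L(M)$, where $M=\{j:\theta^3\delta\le p_j<\delta\}$. Put $B=\{j:p_j\ge\delta\}$, $T=N\setminus(B\cup M)$ and $\gamma=\theta\delta$.

**Step 3.** Replace each demand $p_j\ge2/\theta$ by $\lfloor\theta p_j\rfloor$ equal parts. Round the resulting demands of $B$ down to multiples of $\gamma$. For these demands find a feasible schedule of minimum risk whose pieces are multiples of $\gamma$. Enlarge the pieces of each demand proportionally to undo the rounding, and call the result $S_B$.

**Step 4.** Let $S_M$ and $S_T$ consist of the columns of $M$ and of $T$. Apply Lemma 5 to $S_B\cup S_T\cup S_M$, and then apply Lemma 2 to obtain whole passengers.

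**Theorem 4** *For every $\varepsilon\in(0,1]$ and a suitable $\kappa=\Theta(\varepsilon^2)$, Algorithm Scheme finds a feasible schedule for Problem SHP under the split scenario with risk at most $(1+\varepsilon)R^*$. Its running time is $f(\varepsilon)\,\mathrm{poly}(n,m,\log Q)$ for a computable function $f$.*

**Proof:** If the algorithm stops in Step 1, Theorem 1 gives risk at most $L+m\le(1+\theta)R^*$. Assume from now on that $L<m/\theta$.

*Running time.* The rounded demands in Step 3 are multiples of $\gamma$ below $2/\theta$. Introduce an integer variable for each multiset of positive multiples of $\gamma$ with sum at most 1, counting the flights with these pieces. Introduce another for each partition of a possible demand into such pieces, counting the demands cut in this way.

The constraints require $m$ flights, the right number of demands of each size, and equal numbers of pieces of each size cut and carried. The risk is linear in the variables, and the number $d$ of variables is bounded in terms of $\theta$. An integer program with $d$ variables can be solved in time bounded by a computable function of $d$ times a polynomial in its encoding length [14, 15]. The other steps also fit within the stated bound.

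*Loads.* Rounding reduces a demand of $B$ by at most a fraction $\theta$. The loads of $S_B$ are therefore at most $1/(1-\theta)\le1+2\theta$.

The last column of $S_M$ has risk at most $L/m<1/\theta$. By (10), its load is at most $\sqrt{2\delta/\theta}\le\sqrt2\,\theta$. By (3), every load of $S_M$ is at most $\sqrt2\,\theta+\delta\le2\theta$. The same holds for $S_T$. The union has loads at most $1+6\theta=1+\kappa^2$, so Lemma 5 applies.

*Risk.* The $1/\theta$ candidate sets $M$ are disjoint. Restricting a schedule of risk $L$ to each of them and using (9), we see that their values $L(M)$ sum to at most $L$. Hence

$$R(S_M)=L(M)\le\theta L\le\theta R^*. \tag{11}$$

Let $R_B^*$ be the risk of an optimal schedule restricted to $B$. By (9), $R_B^*+L(T)\le R^*$.

Step 3 makes at most $\theta m$ cuts. If the pieces of each demand in the optimal schedule are laid end to end, each cut divides at most one piece. By (1), this raises the risk by at most the load of the flight, and so by at most 1. Shrinking pieces to match the rounded demands does not raise the risk. Neither does Lemma 2 with grid $\gamma$, which applies because $1/\gamma$ is an integer. Thus $R(S_B)\le(R_B^*+\theta m)/(1-\theta)$. Since $m\le2R^*$,

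$$R(S_B)+R(S_T)\le\frac{1+2\theta}{1-\theta}R^*. \tag{12}$$

Let $X$ and $Y$ be corresponding flights of $S_B$ and $S_T$. All pieces of $X$ are at least $\gamma$, so $\gamma|X|^2\le\langle X,X\rangle\le2R(X)$. All pieces of $Y$ are at most $\theta^2\gamma$. By (10),

$$\langle X,Y\rangle\le|X|\sum_{y\in Y}y\le2\theta\sqrt{R(X)R(Y)}\le\theta\big(R(X)+R(Y)\big).$$

It follows that $R(S_B\cup S_T)\le(1+\theta)(R(S_B)+R(S_T))$. Combining this with (9), (11), (12) and Lemma 5, the final risk is at most

$$(1+12\sqrt\kappa)^2\left(\sqrt{\frac{(1+\theta)(1+2\theta)}{1-\theta}}+\sqrt\theta\right)^2R^*=\big(1+O(\sqrt\kappa)\big)R^*.$$

Taking $\kappa$ to be a sufficiently small multiple of $\varepsilon^2$ completes the proof. ∎

## 5 Conclusions and Future Research

Let $\rho_m$ be the supremum of $R^*/L$ over all instances of the split scenario with $m$ flights. The bound of [3] gives $\rho_m\le2-1/m$. We have shown that

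$$\frac{15}{11}-\frac4{11m}\le\rho_m\le\min\Big\{\frac32-\frac1{2m},\ \frac{15}{11}+\frac9m\Big\},$$

with a polynomial-time algorithm for each upper bound, and that $\rho_2=5/4$. With respect to the true optimum, every ratio above 1 is attainable, while exact solution is strongly NP-hard. By the route reversal described in [3], all results also hold for the delivery-only problem.

The following questions remain open.

- We have determined the limit of $\rho_m$, but not its value for any $m\ge3$, and (6) improves on Theorem 1 only for $m\ge70$. Can the term $9/m$ be removed?
- The instance for (7) has a demand larger than $Q$. What is the best constant when all demands are at most $Q$?
- The function $f$ in Theorem 4 grows too quickly for practical use. Is there a scheme with a moderate dependence on $\varepsilon$?

## References

[1] F. Qian, I. Gribkovskaia, Ø. Halskau, Helicopter routing in the Norwegian oil industry: Including safety concerns for passenger transport, International Journal of Physical Distribution & Logistics Management 41 (2011) 401–415.

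[2] F. Qian, I. Gribkovskaia, G. Laporte, Ø. Halskau, Passenger and pilot risk minimization in offshore helicopter transportation, Omega 40 (2012) 584–593.

[3] F. Qian, V. Strusevich, I. Gribkovskaia, Ø. Halskau, Minimization of passenger takeoff and landing risk in offshore helicopter transportation: Models, approaches and analysis, Omega 51 (2015) 93–106.

[4] I. Gribkovskaia, Ø. Halskau, M. Y. Kovalyov, Minimizing takeoff and landing risk in helicopter pickup and delivery operations, Omega 55 (2015) 73–80.

[5] R. W. Conway, W. L. Maxwell, L. W. Miller, Theory of Scheduling, Addison-Wesley, Reading, 1967.

[6] W. Xing, J. Zhang, Parallel machine scheduling with splitting jobs, Discrete Applied Mathematics 103 (2000) 259–269.

[7] F. Chung, R. Graham, J. Mao, G. Varghese, Parallelism versus memory allocation in pipelined router forwarding engines, Theory of Computing Systems 39 (2006) 829–849.

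[8] L. Epstein, A. Levin, R. van Stee, Approximation schemes for packing splittable items with cardinality constraints, Algorithmica 62 (2012) 102–129.

[9] G. Jaykrishnan, A. Levin, EPTAS for the dual of splittable bin packing with cardinality constraint, arXiv:2204.04685, 2022.

[10] A. J. Walker, An efficient method for generating discrete random variables with general distributions, ACM Transactions on Mathematical Software 3 (1977) 253–256.

[11] R. McNaughton, Scheduling with deadlines and loss functions, Management Science 6 (1959) 1–12.

[12] M. R. Garey, D. S. Johnson, Computers and Intractability, Freeman, San Francisco, 1979.

[13] D. S. Hochbaum, W. Maass, Approximation schemes for covering and packing problems in image processing and VLSI, Journal of the ACM 32 (1985) 130–136.

[14] H. W. Lenstra, Jr., Integer programming with a fixed number of variables, Mathematics of Operations Research 8 (1983) 538–548.

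[15] R. Kannan, Minkowski's convex body theorem and integer programming, Mathematics of Operations Research 12 (1987) 415–440.
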